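# Optimal Regret Rates for Offline Contextual Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with access to a simulator can choose both the task on which to experiment and the action to try. Char et al. [2019] proposed Multi-Task Thompson Sampling (MTS) for this problem. For $m$ tasks, action set $\mathcal A$ and information gain $\gamma_T$, they gave a bound of order $m/T+m^{3/2}\sqrt{|\mathcal A|\gamma_T/T}$ on the normalized regret of the best evaluated actions. Later work reached order $\sqrt{\gamma_T/T}$ per task with a different algorithm. We show that MTS itself has this rate, up to logarithms and an $m/T$ term, and that smoothness makes it polynomially faster. For $s$-smooth rewards on any compact set of $d$-dimensional actions, the leading term is at most $(\gamma_T/T)^{1/2-1/s}(m/T)^{2/d}$. More generally, we determine the optimal regret for arbitrary task weights and unequal task difficulties, up to logarithms, as the value of a budget allocation problem. MTS attains this value for the largest weighted regret, and attains it for the weighted sum after an explicit reweighting. The matching lower bounds hold for every algorithm.

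## 1 Introduction

Offline contextual optimization asks for a good action in each of several tasks, using a shared budget of noisy evaluations. The tasks may be correlated, and they may differ in importance and in difficulty. A guarantee should therefore say how the regret depends on the number of tasks and whether the budget is divided well among them.

Char et al. [2019] study this problem under a Gaussian process (GP) prior. Their main theorem concerns finite sets of tasks $\mathcal X$ and actions $\mathcal A$. It states that the normalized regret of MTS after $T$ rounds obeys

$$\mathbb E[R_{T,f}]\le |\mathcal X|\left(\frac1T+\sqrt{\frac{|\mathcal X||\mathcal A|\gamma_T}{2T}}\right).\tag{1}$$

The best general rate we know for this problem is that of Li et al. [2023]. Their confidence bound method has regret of order $\sqrt{\gamma_T/T}$ in every task, up to logarithms. Neither result reflects differences in difficulty between tasks.

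We keep the algorithm of Char et al., and we keep their criterion, the quality of the best action evaluated in each task. We prove the following:

- **Arbitrary priors.** For unnormalized regret, MTS needs no polynomial factor in $|\mathcal X|$ or $|\mathcal A|$ in front of $\sqrt{\gamma_T/T}$. Its expected normalized regret is at most $|\mathcal X||\mathcal A|/T$ (Theorem 1).
- **Smooth priors.** MTS performs as well as the best division of the budget among tasks. The resulting rate can be polynomially smaller than $\sqrt{\gamma_T/T}$. Nothing is assumed about the correlation between tasks, the shape of the action set, or the curvature at the optimum (Theorem 2, our main result).
- **Optimality.** For every choice of weights, difficulties and information gain, no algorithm improves on this rate by more than logarithmic factors (Theorem 3).

## 2 Related Work

The proof of (1) uses the myopic posterior sampling framework of Kandasamy et al. [2019]. We start instead from the observation of Russo and Van Roy [2014] that a posterior sample and the true function have the same conditional law. We control posterior variances as Srinivas et al. [2010] do.

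Li et al. [2023] bound the regret of a recommended policy. This is a more demanding goal than ours, and evaluating their policy once per task turns their result into a bound for our criterion. Active choice of contexts has also been studied for multitask kernels [Sessa et al., 2023], unstructured bandits [Shahverdikondori et al., 2026] and linear bandits [Brunskill et al., 2026]. The last two works show that choosing contexts can lower weighted simple regret. Our allocation problem expresses the same principle for the best evaluated actions of smooth, correlated tasks.

For one task, Takeno and Iwazaki [2026] prove $\tilde O(\sqrt T)$ cumulative regret for Thompson sampling with a fixed RBF or Matérn ($\nu>2$) prior on a cube. They use quadratic growth at the optimum, which we do not assume. Wang et al. [2026] analyze the best query without noise. Astete-Morales et al. [2016] observed that, under noise, the best query can converge faster than the recommendation. They obtain the exponent $1/2+2/d$ for an evolution strategy on a quadratic function, conditionally on convergence hypotheses.

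Our main counting argument combines three existing tools: determinant doubling [Abbasi-Yadkori et al., 2011], the Yomdin–Gromov lemma [Gromov, 1987, Binyamini and Novikov, 2021], and the device of packing points displaced along their gradients. The last comes from polytope approximation [Dudley, 1974, Bronshtein and Ivanov, 1975].

## 3 Regret of Thompson Sampling Across Tasks

### 3.1 Preliminaries

There are $m=|\mathcal X|$ tasks with weights $\omega(x)\ge0$, not all zero. The reward $f:\mathcal X\times\mathcal A\to\mathbb R$ is drawn from a known GP with arbitrary mean and with variance at most $v$. In round $t$ the agent picks $z_t=(x_t,a_t)$ and observes $f(z_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$.

After $t$ rounds, $D_t$ denotes the data, $\sigma_t(z)$ the posterior standard deviation, and $\mathcal A_t(x)$ the actions tried in task $x$. The maximum information gain is $\gamma_T=\sup\frac12\log\det(I+\sigma^{-2}K)$, where $K$ ranges over prior covariance matrices of $T$ queries.

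For a reward function $h$, define

$$\Delta_t(x;h)=\max_{a\in\mathcal A}h(x,a)-\max_{a\in\mathcal A_t(x)}h(x,a).$$

Following Char et al., the second maximum is read as $\min_a h(x,a)$ when $\mathcal A_t(x)$ is empty. Write $\Delta_t(x)=\Delta_t(x;f)$ and

$$M_t=\max_x\omega(x)\Delta_t(x),\qquad S_t=\sum_x\omega(x)\Delta_t(x),\qquad W=S_0 .$$

The regret in (1) is $R_{T,f}=S_T/W$, with $0/0=0$. Bounds on $M_T$ and $S_T$ carry over to it, because $S_T\le mM_T$ and, for every $w>0$,

$$\mathbb E[R_{T,f}]\le \mathbb P(W<w)+\mathbb E[S_T]/w .$$

### 3.2 Multi-Task Thompson Sampling

As in (1), there is no initial random search. Ties may be broken by any measurable rule.

---

**Algorithm 1** MTS [Char et al., 2019]

For $t=1,\dots,T$:

1. Sample $\tilde f_t$ from the posterior given $D_{t-1}$.
2. Choose $x_t\in\arg\max_x\omega(x)\Delta_{t-1}(x;\tilde f_t)$.
3. Choose $a_t\in\arg\max_{a\in\mathcal A}\tilde f_t(x_t,a)$ and evaluate $(x_t,a_t)$.

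---

Our first result uses only the hypotheses of (1).

**Theorem 1.** *Let $\mathcal A$ be finite and $N=m|\mathcal A|$. Then MTS satisfies $\mathbb E[R_{T,f}]\le N/T$ and*

$$\mathbb E[M_T]\le\frac{2\,\mathbb E[W]}{T}+4\|\omega\|_\infty\sqrt{\log(2NT)}\left(\frac{m\sqrt v}{T}+\sqrt{\frac{2(v+\sigma^2)\gamma_T}{T}}\right).$$

The proof is in Appendix A. Since $\min\{1,N/T\}\le\sqrt{N/T}$, the first inequality implies (1) whenever $m^2\gamma_T\ge2$. The second is informative long before every pair could have been tried.

Some condition such as $m^2\gamma_T\ge2$ is needed for (1). Take $m=1$, $T=3$, and $N$ independent $N(0,v)$ rewards. As $v\to0$ we have $\gamma_3\to0$, so the right side of (1) tends to $1/3$. By Pinsker's inequality, the joint law of $f$ and the queries is within $\sqrt{\gamma_3/2}$ of the product law in total variation. Under the product law, $R_{3,f}\to1/2$ in probability as $N\to\infty$, uniformly in $v$. Thus (1) fails if $N$ is large and $v$ is then taken small.

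## 4 Adapting to Variation in Difficulty

We measure the difficulty of a task by the size of its derivatives. Fix $s>2$ and let $k_s=\lceil s\rceil-1$. For $u:[0,1]^d\to\mathbb R$, let $\|u\|_s$ be the largest of the sup norms of the partial derivatives of order at most $k_s$ and the $(s-k_s)$-Hölder constants of those of order $k_s$.

**Condition 1.** *The set $\mathcal A\subseteq[0,1]^d$ is nonempty and compact, and may be finite. The GP is defined on $\mathcal X\times[0,1]^d$, and $\mathbb E\|f(x,\cdot)\|_s\le L_x$, where $1/T\le L_x\le1$. Also $m\le T$, and $\gamma$ is a number with $\gamma\ge\max\{1,\gamma_T\}$.*

The requirement $L_x\le1$ is a choice of units. From now on, $c$ and $C$ denote positive constants depending only on $(d,s,\sigma)$. We set $\ell=1+\log T$ and write $A\lesssim B$ for $A\le C\ell^CB$.

For $n\ge0$ and $g>0$, with negative powers of $0$ read as $\infty$, define

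$$\eta_x(n,g)=\min\Big\{g,\ L_x,\ L_x^{\frac d{2s+d}}n^{-\frac s{2s+d}}\Big\},\qquad r_x(n,g)=\eta_x\min\Big\{1,\ (L_x/\eta_x)^{2/s}n^{-2/d}\Big\},\tag{2}$$

where $\eta_x=\eta_x(n,g)$. Informally, $\eta_x$ is the accuracy to which task $x$ can be estimated, either from its own $n$ evaluations or from shared information of accuracy $g$. The other factor in $r_x$ is the gain from spreading evaluations over actions that cannot be told apart.

Put $g_T=\sqrt{\gamma/T}$. The best divisions of the budget have values

$$\Phi_\infty=\min_{n_x\ge0,\ \sum_x n_x\le T}\ \max_x\ \omega(x)r_x(n_x,g_T),\qquad \Phi_1=\min_{n_x\ge0,\ \sum_x n_x\le T}\ \sum_x\omega(x)r_x(n_x,g_T).$$

**Theorem 2.** *Under Condition 1, MTS satisfies*

$$\mathbb E[M_T]\lesssim\Phi_\infty+\|\omega\|_\infty\frac{m+\gamma}{T},$$

*and, for every $\lambda\ge1$,*

$$\mathbb P(M_T>\lambda\Phi_\infty)\lesssim\lambda^{-2d/(d+4)}+\frac mT .$$

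The proof is in Appendix B. MTS uses only the prior and the weights. It is not given $s$, $L_x$, $\gamma$ or the optimal allocation. For the weighted sum, it suffices to change the weights passed to the algorithm.

**Corollary 1.** *Assume Condition 1. Let $(n_x)$ attain $\Phi_1$, and write $r_x=r_x(n_x,g_T)$ and $\delta_0=(m+\gamma)/T$. Let $S_T$ still be measured with $\omega$.*

1. *MTS run with weights $1/(r_x+\delta_0)$ satisfies $\mathbb E[S_T]\lesssim\Phi_1+\|\omega\|_1\delta_0$.*
2. *MTS run with weights $1/r_x$ satisfies $\mathbb P(S_T>\lambda\Phi_1)\lesssim\lambda^{-2d/(d+4)}+m/T$ for all $\lambda\ge1$.*

**Equal tasks.** Let $\omega\equiv1$ and $L_x\equiv1$, and set $\rho=\frac{s(d+4)}{d(2s+d)}$. Theorem 2 gives

$$\mathbb E\Big[\max_x\Delta_T(x)\Big]\lesssim\frac{m+\gamma}{T}+\min\left\{\sqrt{\frac\gamma T},\ \Big(\frac\gamma T\Big)^{\frac12-\frac1s}\Big(\frac mT\Big)^{\frac2d},\ \Big(\frac mT\Big)^{\rho}\right\}.$$

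There is no dependence on $|\mathcal A|$. The minimum is polynomially below $\sqrt{\gamma/T}$ once $T/m$ is polynomially above $(T/\gamma)^{d/(2s)}$.

Suppose each task has a centered RBF prior with bounded scale and with lengthscales bounded below. This includes the locally stationary kernel of Char et al. After rescaling, Condition 1 holds for every $s$, so the minimum is at most $T^{o(1)}\sqrt{\gamma/T}\,(m/T)^{2/d}$.

**Unequal weights.** For $L_x\equiv1$, taking $n_x\propto\omega(x)^{1/(1+\rho)}$ gives

$$\Phi_1\le\Big(\sum_x\omega(x)^{1/(1+\rho)}\Big)^{1+\rho}T^{-\rho}.$$

**Unequal difficulties.** Let $d\ge4$, $\omega\equiv1$ and $\gamma\ge T$. Suppose one task has $L_x=1$ and the others have $L_x=1/T$. Then $\Phi_\infty\le T^{-\rho}$. By Lemma 4 below, there is such a prior on which every method that splits its budget evenly has regret at least $c\,\ell^{-3/2}(m/T)^\rho$ with probability at least $1/2$. So, once $T/m$ exceeds a power of $\ell$, task selection by MTS gains a factor $m^\rho$ up to logarithms.

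## 5 Limits for Any Algorithm

The two allocation values cannot be improved, even with finitely many actions.

**Theorem 3.** *Fix $m\le T$, $\gamma\ge1$, weights $\omega$, and numbers $L_x\in[1/T,1]$. For each of the following statements there are a finite $\mathcal A$ and a centered GP prior satisfying Condition 1 such that the statement holds for every algorithm:*

$$\mathbb P\big(M_T\ge c\,\ell^{-3/2}\Phi_\infty\big)\ge\tfrac12,\qquad\qquad \mathbb P\big(S_T\ge c\,\ell^{-3/2}\Phi_1\big)\ge\tfrac13 .$$

The proof is in Appendix C. When $T\ge Cm\ell^C$, the upper and lower bounds determine the optimal regret at constant confidence, up to logarithms. In expectation they match up to logarithms and the additive $(m+\gamma)/T$ term.

## 6 Conclusion

MTS divides its budget near-optimally among smooth tasks, and its regret can be polynomially smaller than the information gain rate. Three limits should be kept in mind. Like (1), our results concern the best evaluated actions, which noise may prevent the agent from identifying. Optimality is over the class of priors in Condition 1, and a particular prior may allow faster rates. Finally, we have not shown that the additive term in the expected regret is necessary.

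# Appendix

## A Proof of Theorem 1

Let $G_t=\omega(x_t)\Delta_{t-1}(x_t;\tilde f_t)$ be the improvement predicted by the sample, and abbreviate $\bar\sigma_t=\sigma_{t-1}(z_t)$. Given $D_{t-1}$, the functions $f$ and $\tilde f_t$ are independent and identically distributed. The sets $\mathcal A_t(x)$ grow with $t$. Therefore

$$G_t\text{ has the same law as }M_{t-1},\qquad M_0\ge M_1\ge\dots\ge M_T.\tag{3}$$

We also use a standard variance bound.

**Fact 1** ([Srinivas et al., 2010]). *For any set $\mathcal I\subseteq\{1,\dots,T\}$ of rounds whose queries have prior covariance matrix $K_{\mathcal I}$,*

$$\sum_{t\in\mathcal I}\bar\sigma_t^2\le(v+\sigma^2)\log\det(I+\sigma^{-2}K_{\mathcal I})\le2(v+\sigma^2)\gamma_T .$$

This form follows from the chain rule for the log determinant and from $u\le(v+\sigma^2)\log(1+u/\sigma^2)$ on $[0,v]$. Discarding the rounds outside $\mathcal I$ only increases posterior variances.

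***Proof** (Theorem 1).* If $G_t>0$, then $z_t$ has not been evaluated before. This happens at most $N$ times, so (3) gives

$$T\,\mathbb P(M_T>0)\le\sum_t\mathbb P(G_t>0)\le N.$$

Since $R_{T,f}\le\mathbf 1\{M_T>0\}$, the first claim follows.

For the second claim, let $\beta=\max_{t,z}|\tilde f_t(z)-f(z)|/\sigma_{t-1}(z)$, with $0/0=0$. Given $D_{t-1}$, each ratio for round $t$ is either zero or the absolute value of an $N(0,2)$ variable. Hence $\mathbb E\beta\le2\sqrt{\log(2NT)}$.

At the first visit to task $x$, we have $G_t\le\omega(x)(\Delta_0(x)+2\beta\sqrt v)$. At a later visit $t$, let $j$ be the preceding visit. Since $\sigma_{t-1}(z_j)\le\bar\sigma_j$,

$$G_t\le\omega(x)\big(\tilde f_t(z_t)-\tilde f_t(z_j)\big)\le\omega(x)\big(f(z_t)-f(z_j)+\beta\bar\sigma_t+\beta\bar\sigma_j\big).$$

The differences of $f$ telescope to at most $\Delta_0(x)$. Summing over tasks,

$$\sum_tG_t\le2W+2\beta\|\omega\|_\infty\Big(m\sqrt v+\sum_t\bar\sigma_t\Big).$$

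By Cauchy–Schwarz and Fact 1, $\sum_t\bar\sigma_t\le\sqrt{2(v+\sigma^2)T\gamma_T}$. By (3), $T\,\mathbb E M_T\le\mathbb E\sum_tG_t$, which completes the proof. □

## B Proof of Theorem 2

By (3), it suffices to show that few samples predict a large improvement. We first state two known results.

**Fact 2** (Gaussian concentration). *Let $Z$ be the supremum of the absolute values of countably many jointly Gaussian variables, and suppose $\mathbb EZ\le L$. Then each variable has variance at most $\pi L^2/2$, and $\mathbb P(Z>(1+u)L)\le e^{-u^2/\pi}$ for $u\ge0$.*

This applies to $Z=\|f(x,\cdot)\|_s$. In particular, we may take $v=\pi/2$.

**Fact 3** (Yomdin–Gromov lemma; [Gromov, 1987, Binyamini and Novikov, 2021]). *Let $E\subseteq[-1,1]^n$ have dimension at most $d$ and be defined by at most $k$ polynomial equations and inequalities of degree at most $k$. Then $E$ is covered by the images of at most $C(n,d,k)$ maps $\psi:(0,1)^d\to E$ of class $C^2$, whose first and second derivatives are bounded by $C(n,d,k)$.*

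The constant in Fact 3 does not depend on the coefficients of the polynomials.

### B.1 Counting Improvements

The key lemma is deterministic. Its functions $u_i$ will be posterior samples for one task, and $u$ will be the true reward.

**Lemma 1.** *Let $0<y\le1$ and $\varepsilon>0$. Let $u,u_1,\dots,u_n$ have $\|\cdot\|_s\le1$, and let $a_1,\dots,a_n\in[0,1]^d$. Suppose that*

1. *$u_i(a_i)\ge u_i(a_j)$ for all $i,j$;*
2. *$u_i(a_i)>u_i(a_j)+\varepsilon$ for $j<i$;*
3. *$|u_i(a_j)-u(a_j)|\le y$ for $j\le i$.*

*Then $n\le C\,y^{-d/s}(1+y/\varepsilon)^{d/2}\log^{1+d/4}(2/y)$.*

*Proof.* **Step 1: local polynomials.** Split $[0,1]^d$ into $\lceil y^{-1/s}\rceil^d$ equal cubes. The hypotheses pass to subsequences, so we count the points in one cube. Rescale that cube to $[0,1]^d$.

Taylor expansion to degree $k_s$ gives $u_i=P_i+Q_i$ and $u=P+Q$. The polynomials $P_i,P$ have coefficients bounded by $C$. The remainders $Q_i,Q$ and their first two derivatives are bounded by $Cy$.

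Let $\varphi(a)\in\mathbb R^D$ list the monomials of degree at most $k_s$, and write $P_i-P=\langle e_i,\varphi\rangle$ and $\varphi_j=\varphi(a_j)$. By hypothesis 3,

$$|e_i|\le C,\qquad|\langle e_i,\varphi_j\rangle|\le Cy\quad(j\le i).\tag{4}$$

**Step 2: grouping.** Set $V_0=y^2I$. Let $V_i=V_{i-1}+\varphi_i\varphi_i^\top$ if $\varphi_i^\top V_{i-1}^{-1}\varphi_i>1$, and let $V_i=V_{i-1}$ otherwise. In both cases $\varphi_i^\top V_i^{-1}\varphi_i\le1$.

Each update at least doubles the determinant, and $|\varphi_i|^2\le D$. Comparing determinant and trace, the number $J$ of updates satisfies $2^J\le(1+J/y^2)^D$. Hence $J+1\le C\log(2/y)$. Put $\bar y=y\sqrt{\log(2/y)}$. Then (4) gives $e_i^\top V_ie_i\le C\bar y^2$.

Group the indices by the value of $V_i$. There are at most $J+1$ groups. Fix one, with common matrix $V$. For all $i,j$ in it, in either order, Cauchy–Schwarz gives $|\langle e_i,\varphi_j\rangle|\le C\bar y$. Thus $|u_i(a_j)-P(a_j)|\le C\bar y$.

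Hypothesis 1 now yields $P(a_j)\le P(a_i)+C\bar y$ for all $i,j$ in the group. So there are a number $p_0$ and a constant $C_0$ with $|P(a_i)-p_0|\le C_0\bar y$ throughout the group.

**Step 3: charts.** Consider

$$E=\Big\{\Big(a,\ V^{-1/2}\varphi(a),\ \frac{P(a)-p_0}{C_0\bar y}\Big):a\in[0,1]^d\Big\}\cap[-1,1]^{d+D+1}.$$

This is the graph of a polynomial map of degree at most $k_s$, intersected with a box. It contains the point above each $a_i$ of the group. By Fact 3 it is covered by $C$ charts. Assign each index to a chart containing its point, and fix one chart $\psi=(\psi_1,\psi_2,\psi_3)$.

For its indices, choose $b_i\in(0,1)^d$ with $\psi_1(b_i)=a_i$, and set

$$w_i:=u_i\circ\psi_1=p_0+C_0\bar y\,\psi_3+\langle V^{1/2}e_i,\psi_2\rangle+Q_i\circ\psi_1 .$$

The right side shows that the gradient and Hessian of $w_i$ have norm at most $\kappa:=C\bar y$ on $(0,1)^d$.

**Step 4: packing.** Let $v_i=\nabla w_i(b_i)$. For $i\ne j$, hypotheses 1 and 2 and Taylor's theorem give

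$$\begin{aligned}\varepsilon&<w_i(b_i)-w_i(b_j)+w_j(b_j)-w_j(b_i)\\&\le\langle v_i-v_j,b_i-b_j\rangle+\kappa|b_i-b_j|^2\\&\le\frac{|(v_i+2\kappa b_i)-(v_j+2\kappa b_j)|^2}{4\kappa}.\end{aligned}$$

The points $v_i+2\kappa b_i$ are therefore $2\sqrt{\kappa\varepsilon}$-separated, and they lie in a ball of radius $C\kappa$ in $\mathbb R^d$. There are at most $C(1+\bar y/\varepsilon)^{d/2}$ of them. Multiplying by the numbers of charts, groups and cubes proves the lemma. □

### B.2 A Bound for Every Allocation

For the analysis, we regard each $\tilde f_t$ as sampled on all of $\mathcal X\times[0,1]^d$.

**Lemma 2.** *For a suitable $\Lambda=C\sqrt\ell\ge1$, there is an event $\Omega$ of probability at least $1-T^{-2}$ on which, for all $t\le T$, $x$ and $z$,*

$$\|f(x,\cdot)\|_s\le\Lambda L_x,\qquad\|\tilde f_t(x,\cdot)\|_s\le\Lambda L_x,\qquad|\tilde f_t(z)-f(z)|\le\Lambda\big(\sigma_{t-1}(z)+1/T\big).$$

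*Moreover, $\mathbb E[M_T\mathbf 1_{\Omega^c}]\lesssim\|\omega\|_\infty/T$.*

*Proof.* Each $\tilde f_t$ has the prior as its marginal law. Fact 2 and a union bound give the norm bounds.

Given $D_{t-1}$, the difference $\tilde f_t(z)-f(z)$ is $N(0,2\sigma_{t-1}^2(z))$. A union bound controls it by $C\sqrt\ell\,\sigma_{t-1}(z)$ for all rounds, all tasks, and all actions in a grid of spacing $1/T$.

To leave the grid, note that the norm bounds make both functions $C\sqrt\ell$-Lipschitz in $a$. Also, $|\sigma_{t-1}(x,a)-\sigma_{t-1}(x,a')|$ is at most the posterior standard deviation of $f(x,a)-f(x,a')$. This is at most its prior standard deviation, which is at most $C|a-a'|$.

The last claim follows from $M_T\le2\|\omega\|_\infty\max_x\|f(x,\cdot)\|_s$, Fact 2 and Cauchy–Schwarz. □

**Lemma 3.** *Let $g\ge T^{-1/2}$ and $n_x\in[0,T]$ for each $x$. Put $\mu=12\Lambda\max_x\omega(x)r_x(n_x,g)$. Then*

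$$\mathbb P(M_T>\mu)\lesssim\frac1T\Big(m+\frac\gamma{g^2}+\sum_xn_x\Big).$$

*Proof.* Write $\eta_x,r_x$ for the values of (2) at $(n_x,g)$. We have $\eta_x\ge1/T$ and $r_x\ge T^{-3}$. Call round $t$ *uncertain* if $\bar\sigma_t>2\eta_{x_t}$, and *settled* otherwise.

**Step 1: uncertain rounds.** We claim that, on every run,

$$U:=\sum_{t\text{ uncertain}}\frac{\bar\sigma_t^2}{\eta_{x_t}^2}\le C\Big(\frac\gamma{g^2}+\ell\sum_xn_x\Big).\tag{5}$$

By Fact 1, the tasks with $\eta_x=g$ contribute at most $C\gamma/g^2$ in total. Tasks with $\eta_x=L_x$ have no uncertain rounds, by Fact 2.

Every other task satisfies $(L_x/\eta_x)^{d/s}=n_x\eta_x^2$. Let $\mathcal I$ be its set of uncertain rounds. We use a low-rank decomposition, in the manner of Vakili et al. [2021]. Write $f(x,\cdot)$ as a piecewise Taylor polynomial, on cubes of side at most $c(\eta_x/L_x)^{1/s}$, plus a remainder.

On the queries in $\mathcal I$, the polynomial part has a covariance matrix $K_P$ of rank at most $Cn_x\eta_x^2$, with bounded diagonal. Choose $c$ small enough that the covariance matrix $K_Q$ of the remainder has diagonal at most $\sigma^2\eta_x^2/(2(v+\sigma^2))$.

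We have $K_{\mathcal I}\preceq2K_P+2K_Q$. For positive semidefinite $A,B$ we also have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Fact 1 therefore gives

$$\sum_{t\in\mathcal I}\bar\sigma_t^2\le C\ell\,n_x\eta_x^2+|\mathcal I|\eta_x^2\le C\ell\,n_x\eta_x^2+\frac14\sum_{t\in\mathcal I}\bar\sigma_t^2 .$$

This proves (5). In particular, there are at most $U$ uncertain rounds.

**Step 2: settled rounds.** Fix a time $t_0$ and a level $\nu\ge\mu$, and work on $\Omega\cap\{M_{t_0}\le2\nu\}$. Fix a task $x$ with $\omega(x)>0$, and put $\varepsilon=\nu/\omega(x)\ge12\Lambda r_x$.

Let $t_1<\dots<t_k$ be the settled rounds after $t_0$ that choose $x$ and have $G_t>\nu$. We may assume $k\ge1$. Posterior variances decrease with time, so

$$|\tilde f_{t_i}(z_{t_j})-f(z_{t_j})|\le3\Lambda\eta_x\quad(j\le i),\qquad\tilde f_{t_i}(z_{t_i})>\tilde f_{t_i}(z_{t_j})+\varepsilon\quad(j<i).\tag{6}$$

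*Case $r_x<\eta_x$.* Apply Lemma 1 to $f(x,\cdot)$ and $\tilde f_{t_i}(x,\cdot)$, each divided by $3\Lambda L_x$, with $y=\eta_x/L_x$ and improvement $r_x/L_x$. Hypothesis 1 holds because $a_{t_i}$ maximizes its sample over $\mathcal A$. The other two follow from (6). We obtain

$$k\lesssim(L_x/\eta_x)^{d/s}(\eta_x/r_x)^{d/2}=n_x.$$

*Case $r_x=\eta_x$.* By (6), $f(z_{t_{i+1}})-f(z_{t_i})>\varepsilon-6\Lambda\eta_x\ge\varepsilon/2$. Also $\Delta_{t_0}(x)\le2\varepsilon$. If $x$ was unvisited at time $t_0$, then $\Delta_{t_0}(x)$ is the whole range of $f(x,\cdot)$ on $\mathcal A$, so $k\le5$.

Otherwise, let $j_x\le t_0$ be a round that evaluated the truly best action in $\mathcal A_{t_0}(x)$. Then

$$f(z_{t_1})\ge\tilde f_{t_1}(z_{j_x})-3\Lambda\eta_x\ge f(z_{j_x})-\Lambda\bar\sigma_{j_x}-4\Lambda\eta_x .$$

Thus $(k-1)\varepsilon/2\le2\varepsilon+4\Lambda\eta_x+\Lambda\bar\sigma_{j_x}$, which gives $k\le6+\bar\sigma_{j_x}/\eta_x$. The last ratio is at most $2$ if round $j_x$ is settled, and at most its own square otherwise. The rounds $j_x$ are distinct, so the tasks in this case contribute at most $8m+U$ in total.

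Combining the cases with (5), on $\Omega\cap\{M_{t_0}\le2\nu\}$ at most $K$ rounds after $t_0$ have $G_t>\nu$. Here $K\lesssim m+\gamma/g^2+\sum_xn_x$ is deterministic.

**Step 3: halving the level.** Average (3) over the $B$ rounds after $t_0$. Step 2 gives

$$\mathbb P(M_{t_0+B}>\nu)\le\frac KB+\mathbb P(M_{t_0}>2\nu)+\mathbb P(\Omega^c).\tag{7}$$

Since $r_x\ge T^{-3}$, there is a positive integer $J\le C\ell$ such that $M_0\le2^J\mu$ on $\Omega$. If $T<J$, the lemma is trivial. Otherwise take $B=\lfloor T/J\rfloor$ and apply (7) with $t_0=(i-1)B$ and $\nu=2^{J-i}\mu$, for $i=1,\dots,J$. This yields

$$\mathbb P(M_T>\mu)\le JK/B+(J+1)T^{-2},$$

which is the required bound. □

### B.3 Choosing the Allocation

Let $\alpha=1/2+2/d$. By (2), $r_x$ is a minimum of six monomials in $(n,g,L_x)$. They are $\eta$ and $\eta^{1-2/s}L_x^{2/s}n^{-2/d}$, where $\eta$ runs over the three terms defining $\eta_x$. Each is nonincreasing in $n$ and nondecreasing in $g$ and $L_x$. Their exponents give, for $0<\delta\le1$,

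$$r_x(\delta n,g)\le r_x(\delta n,g/\sqrt\delta)\le\delta^{-\alpha}r_x(n,g).\tag{8}$$

***Proof** (Theorem 2).* Let $(n_x^*)$ attain $\Phi_\infty$. Apply Lemma 3 to $(\delta n_x^*)$ and $g_T/\sqrt\delta$. With (8),

$$\mathbb P\big(M_T>12\Lambda\delta^{-\alpha}\Phi_\infty\big)\lesssim\delta+m/T .$$

Since $1/\alpha=2d/(d+4)$, this is the tail bound for $\lambda\ge12\Lambda$. For smaller $\lambda$ the bound is trivial.

For the expectation, let $\delta_0=(m+\gamma)/T$. On $\Omega$ we have $M_T\le2\Lambda\|\omega\|_\infty$, so by Lemma 2 we may assume $\delta_0\le1$. Set $n_x=(n_x^*+T/m)/2$. Then $\sum_xn_x\le T$, and $r_x(n_x,g_T)\le2^\alpha r_x(n_x^*,g_T)$ by (8).

For each $x$, take a monomial that attains $r_x(n_x,g_T)$, and let $h_x(\delta)$ be its value at $(\delta n_x,g_T/\sqrt\delta)$. Since $\delta_0n_x\ge1/2$ and $g_T/\sqrt{\delta_0}\le1$, we have $h_x(\delta_0)\le C$. The function $\delta h_x(\delta)$ is a multiple of a power of $\delta$, so on $[\delta_0,1]$ it is largest at an endpoint. Hence

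$$\delta\,r_x(\delta n_x,g_T/\sqrt\delta)\le r_x(n_x,g_T)+C\delta_0\qquad(\delta_0\le\delta\le1).$$

Put $\Psi=\Phi_\infty+\|\omega\|_\infty\delta_0$. Lemma 3 now gives, for some $C\ge2$,

$$\mathbb P(M_T>C\Lambda\Psi/\delta)\lesssim\delta\qquad(\delta_0\le\delta\le1).$$

At $\delta=\delta_0$ the threshold is at least $2\Lambda\|\omega\|_\infty$, which bounds $M_T$ on $\Omega$. Integrating the tail gives $\mathbb E[M_T\mathbf 1_\Omega]\lesssim\Psi(1+\log(1/\delta_0))\lesssim\Psi$. Lemma 2 covers $\Omega^c$. □

***Proof** (Corollary 1).* If MTS is run with positive weights $\pi$, then

$$S_T\le\Big(\sum_x\frac{\omega(x)}{\pi(x)}\Big)\max_x\pi(x)\Delta_T(x).$$

For both choices of $\pi$, the value $\Phi_\infty$ computed with $\pi$ is at most $1$. For the first choice, also $\|\pi\|_\infty\delta_0\le1$. Apply Theorem 2 with weights $\pi$. □

## C Proof of Theorem 3

We first construct a prior that is hard for a prescribed allocation. Let $N_x$ be the number of evaluations made in task $x$.

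**Lemma 4.** *Given numbers $n_x\in[0,2T]$, there are a finite $\mathcal A$ and a centered prior satisfying Condition 1 with the following property. For every algorithm and every task with $\mathbb EN_x\le n_x$,*

$$\mathbb P\big(\Delta_T(x)\ge c\,\ell^{-3/2}r_x(n_x,g_T)\big)\ge\tfrac12 .$$

*Proof.* **The prior.** Fix a smooth map $\xi:\mathbb R^d\to\mathbb R^{d+1}$ supported in $(0,1)^d$, with $|\xi|\le1$, whose image contains the unit sphere. Spherical coordinates multiplied by a cutoff give such a map.

The tasks will be independent. Fix $x$, and write $n=n_x$ and $\eta=\eta_x(n,g_T)\ge1/(2T)$. Let $q=10\lceil(L_x/\eta)^{1/s}\rceil$ and $H=q^d$. By (2),

$$n\eta^2\le(L_x/\eta)^{d/s}\le H.\tag{9}$$

Take independent $\theta_j\sim N(0,I_{d+1})$, indexed by the cubes $j\in\{0,\dots,q-1\}^d$. Choose $R=C\sqrt\ell\ge1$ so that $\mathbb E\max_j|\theta_j|\le R/20$. For a small constant $c_1$, define

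$$f(x,a)=\kappa\sum_j\langle\theta_j,\xi(qa-j)\rangle,\qquad\kappa=c_1\eta/R .$$

The summands have disjoint supports, so $\mathbb E\|f(x,\cdot)\|_s\le C\kappa q^sR\le L_x$. Every prior variance is at most $c_1^2g_T^2$, so $\gamma_T\le Tc_1^2g_T^2/(2\sigma^2)\le\gamma$.

Set $k=\lfloor100n/H\rfloor$ and $\delta=c_2R^{-1}(k+1)^{-1/d}$, for a small constant $c_2$. Let $\mathcal A$ be a finite grid containing the origin. Take it fine enough that, for each task, cube $j$ and unit vector $e$, some $a\in\mathcal A$ has $\langle e,\xi(qa-j)\rangle\ge1-\delta^2/4$.

**The best cube.** Choose $\tau$ with $\mathbb P(|\theta_j|>\tau)=3/H$. Since $H\ge10$, we have $\tau\ge1$. Let $Z_1\ge Z_2$ be the two largest values of $|\theta_j|$. With probability at least $0.85$,

$$\tau<Z_1\le R,\qquad Z_1-Z_2\ge1/(20R).\tag{10}$$

Indeed, $\mathbb P(Z_1\le\tau)\le e^{-3}<0.05$ and $\mathbb P(Z_1>R)\le0.05$. The $\chi^2_{d+1}$ distribution has hazard rate at most $1/2$, so conditioning on $Z_2$ gives $\mathbb P(Z_1^2-Z_2^2\le0.1)\le0.05$.

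**The algorithm misses its peak.** For $u\ne0$, let $F_{j,u}$ be the event that either cube $j$ of task $x$ is queried more than $k$ times, or one of its first $k$ queries $a$ satisfies

$$\langle u/|u|,\xi(qa-j)\rangle>1-\delta^2/2.$$

This event is determined by the run stopped just before the $(k+1)$st observation from that cube.

Let $\mathbb P_u$ denote the law given $\theta_j=u$, and suppose $|u|,|u'|\le R$. Given all other coefficients, the stopped runs under $u$ and $u'$ have KL divergence at most $k(2\kappa R)^2/(2\sigma^2)$. Pinsker's inequality and (9) give

$$\mathbb P_u(F_{j,u})\le\mathbb P_{u'}(F_{j,u})+10c_1/\sigma .$$

Average $u'$ over the prior conditioned on $|u'|\le R$, an event of probability at least $1/2$. Then

$$\mathbb P_u(F_{j,u})\le2\,\mathbb P(F_{j,u})+10c_1/\sigma.$$

Now integrate $u$ against the prior over $\tau<|u|\le R$. This set has mass at most $3/H$, and the direction of $u$ is uniform on it. For a fixed query, the inequality defining $F_{j,u}$ holds for a fraction at most $C\delta^d$ of directions. Writing $N_{x,j}$ for the number of queries in cube $j$, we get

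$$\sum_j\mathbb P\big(\tau<|\theta_j|\le R,\ F_{j,\theta_j}\big)\le\frac3H\sum_j\Big(\frac{2\,\mathbb EN_{x,j}}{k+1}+2Ck\delta^d+\frac{10c_1}\sigma\Big)\le0.35 .$$

The last step uses $\sum_j\mathbb EN_{x,j}\le n<H(k+1)/100$ and takes $c_1,c_2$ small.

So, with probability at least $1/2$, (10) holds and $F_{j,\theta_j}$ fails for the best cube. On this event, every evaluated action in task $x$ has reward at most $\kappa\max\{Z_2,Z_1(1-\delta^2/2)\}$. The origin, whose reward is zero, obeys the same bound, which covers an unvisited task. Some action has reward at least $\kappa Z_1(1-\delta^2/4)$. Therefore

$$\Delta_T(x)\ge\kappa\min\Big\{\frac{\delta^2}4,\ \frac1{20R}-\frac{R\delta^2}4\Big\}=\frac{\kappa\delta^2}4\ge\frac{c\,\eta}{R^3}\min\{1,(H/n)^{2/d}\}\ge c\,\ell^{-3/2}r_x(n,g_T).\qquad\square$$

***Proof** (Theorem 3).* Write $r_x(n)=r_x(n,g_T)$. This function is positive, continuous and nonincreasing on $[0,\infty)$.

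For the first statement, let $\mathcal X'=\{x:\omega(x)r_x(0)>\Phi_\infty/2\}$, which is nonempty. For $x\in\mathcal X'$, let $n_x$ be the largest $n\le T$ with $\omega(x)r_x(n)\ge\Phi_\infty/2$. Set $n_x=0$ for the other tasks.

We must have $\sum_xn_x\ge T$. Otherwise every $n_x$ is below $T$, and by continuity this feasible allocation has value $\Phi_\infty/2$, a contradiction. Since $\sum_x\mathbb EN_x=T$, some $x\in\mathcal X'$ has $\mathbb EN_x\le n_x$. Lemma 4 applied to this task proves the statement.

For the second statement, let $n_x$ solve $\omega(x)r_x(n_x)=\lambda n_x$. By continuity, we can choose $\lambda>0$ so that $\sum_xn_x=2T$. The allocation $(n_x/2)$ is feasible, so (8) gives $\Phi_1\le2^{\alpha+1}\lambda T$.

Use the prior of Lemma 4 for these $n_x$, and let $\mathcal X''=\{x:\mathbb EN_x\le n_x\}$. The tasks outside $\mathcal X''$ have $\sum n_x\le T$. Hence

$$Z^*:=\sum_{x\in\mathcal X''}\omega(x)r_x(n_x)\ge\lambda T\ge c\,\Phi_1 .$$

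Let $Z$ be the same sum restricted to the tasks on which the event of Lemma 4 occurs. Then $0\le Z\le Z^*$ and $\mathbb EZ\ge Z^*/2$, so $\mathbb P(Z\ge Z^*/4)\ge1/3$. Since $S_T\ge c\,\ell^{-3/2}Z$, the statement follows. □
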